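\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newcommand{\eps}{\varepsilon}
\newcommand{\bits}{\{0,1\}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\ketbra}[2]{|#1\rangle\langle#2|}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\polylog}{\mathrm{polylog}}
\newcommand{\Enc}{\mathrm{Enc}}
\newcommand{\Had}{\mathrm{Had}}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}

\begin{document}

\title{Good Locally Decodable Codes for Quantum Information\\
via Queries in Superposition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A locally decodable code lets one recover any piece of a message from a few
positions of a corrupted codeword. For quantum messages this seems to
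contradict no-cloning, since whoever corrupts the codeword could run the
decoder first. We show that the obstacle disappears if the decoder may query
positions in superposition while the noise selects them classically.
For every small constant $\delta$, we encode $n$ qubits isometrically into
$m=(1+O(\delta\log(1/\delta)))n$ qubits, so that any message qubit can be
recovered with error $1/\poly(n)$ using $\polylog(n)$ noiseless queries and
gates. The noise is an unbounded adversary who knows the encoded state and
takes control of $\delta m$ qubits, choosing each one after measuring the
earlier ones. The encoded memory also supports local writing.

Against the same noise, a decoder with classical addresses needs more than
$\delta m$ queries, whatever the code. We also show that $\Omega(\log n)$
queries in superposition are necessary at this error, and that local decoding
is impossible if the noise can make such queries too. Our main tool is a
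classical secret sharing scheme that is statistically private and robust
against a constant fraction of its bits, but can be opened with
polylogarithmically many quantum queries.
\end{abstract}

\section{Introduction}

A good quantum error-correcting code stores $n$ qubits in $m=O(n)$ qubits, and
survives the corruption of a constant fraction of them. If the code is to serve
as a large memory, one would like to get at a single message qubit without
processing the whole codeword. For classical data this is the purpose of
locally decodable codes (LDCs)~\cite{kt}. This paper is about their analogue
for quantum data:
\begin{quote}
A quantum code is {\em $(q,\delta,\eta)$-locally decodable\/} if each message
qubit can be recovered up to error $\eta$ with $q$ queries to the codeword,
after an adversary has acted on $\delta m$ of its $m$ qubits.
\end{quote}
There is a well-known reason to expect that such codes do not exist. An
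adversary who can afford $q$ qubits can run the decoder and keep the result.
If the real decoder still succeeded, the qubit would have been cloned. See
Golowich and Guruswami~\cite{gg} for an impossibility theorem for quantum
local correction.

This reasoning assumes that a decoder with $q$ queries touches only $q$
positions. A query in superposition touches all of them. As an example, let
$n$ be a power of 2 and pick a random $s\in\bits^{\log n}$. Store the Hadamard
codeword of $s$ in the first $n$ positions, and store message qubit $i$ at
position $i\oplus s$ of a second group of $n$ positions. One quantum query
finds $s$ by the Bernstein--Vazirani algorithm~\cite{bv}, and a second one
fetches the qubit. This works well against {\em static\/} noise, whose
positions are fixed in advance. However, it does not yet answer the cloning
objection. An {\em adaptive\/} adversary reads $\log n$ bits, learns $s$, and
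takes the qubit. To withstand adaptive noise, the decoder must do something in
few queries that cannot be done with $\delta m$ classically chosen positions.

Quantum queries were brought into local decoding by Kerenidis and de
Wolf~\cite{kw}. They simulated two classical queries by one quantum query, and
deduced that binary 2-query LDCs have exponential length. They also obtained
shorter codes for quantum decoders, by halving the number of queries in
classical constructions. Bri\"et and de Wolf~\cite{bw} instead made the
codeword quantum, keeping the message classical and the queries classical and
non-adaptive. They showed that for small $q$ such codes are not much better
than classical ones. Classical constructions have improved a great deal since:
Ball, Podolskii, and Prior~\cite{bpp} recently achieved length
$2^{2^{O((\log\log n)^2)}}$ with three queries. At constant rate, however, the
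best published bound that we know of is the
$2^{O(\sqrt{\log n\log\log n})}$ queries of Kopparty et al.~\cite{kmrs}.

One might think that the factor 2 of~\cite{kw} is all that superposition can
give. The output of a $q$-query quantum algorithm is determined by the
marginals of its input on $2q$ positions~\cite{bbcmw}. Hence it learns nothing
from a quantum code of distance greater than $2q$, or from a secret sharing
scheme that is perfectly private against $2q$ shares~\cite{dfns}. We show that
this changes completely once a tiny error is allowed, as in approximate
quantum error correction~\cite{cgs,bgg}.

\subsection{Our results: Locally decodable codes}

Our main result (Theorem~\ref{thmain}) is the following.
\begin{quote}
For every small constant $\delta$, there are quantum codes of rate
$1-O(\delta\log(1/\delta))$ that are $(\polylog(n),\delta,1/\poly(n))$-locally
decodable against adaptive noise, using queries in superposition.
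\end{quote}
The encoding is an isometry. There is no shared key and no computational
assumption, and the adversary may know the exact state of the codeword. The
redundancy has the same order as in the Gilbert--Varshamov bound, which asks
for no locality. The decoder has $\polylog(n)$ gates. More generally, any
algorithm that reads and writes an $n$-qubit memory in superposition can be
run on the codeword, with the adversary acting between its accesses. For
polynomially many accesses, each costs $\polylog(n)$ queries. As far as we
know, these are the first codes for quantum messages, of any rate, that can be
decoded with $o(m)$ queries after $\Omega(m)$ adaptive errors.

Section~\ref{seclower} contains matching limitations. With classical
addresses, more than $\delta m$ queries are needed for every code. Thus in
this setting quantum queries give an exponential saving. With superposed
addresses, error $1/n$ requires $\Omega(\log n)$ queries. Table~\ref{tab}
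collects the bounds, with those proved here in boldface.

\begin{table}[h]
\centering
\begin{tabular}{|c|c|c|c|}
\hline
Noise & Error & Classical addresses & Superposed addresses\\ \hline\hline
static & $8\delta$ & $\omega(1)$ if non-adaptive~\cite{bw} & {\boldmath $\leq 2$}\\ \hline
adaptive & $1/n$ & {\boldmath $\Theta(n)$} & {\boldmath $(\log n)^{\Theta(1)}$}\\ \hline
$\delta m$ superposed queries & $<1/4$ & {\boldmath $\Omega(n)$} & {\boldmath $\Omega(n)$}\\ \hline
\end{tabular}
\caption{Queries needed to decode one qubit from a code of linear length}
\label{tab}
\end{table}

The model has restrictions that we want to make explicit. The adversary does
not select positions in superposition; by the last row of the table, this
restriction cannot be dropped. The decoder's gates and queries are noiseless,
and we make no claim about the running time of the encoder. Finally, we do not
improve any bound for deterministic classical codewords, which is the setting
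of~\cite{kt,kw,kmrs,bpp}.

\subsection{Our results: Secret sharing}

As in the example, we scramble the positions of the data with a short key and
store the key in the codeword. This outline is not new. Scrambling goes back
to Lipton~\cite{lipton}, and was used for LDCs with a shared key by Ostrovsky,
Pandey, and Sahai~\cite{ops}. Blocki, Kulkarni, and Zhou~\cite{bkz} keep such
a key from a resource-bounded channel, and the approximate quantum codes
of~\cite{cgs,bgg} secret-share a key inside the codeword. The difficulty is
that our key must be hidden from an unbounded adversary with linearly many
queries, and available to a decoder with very few. Theorem~\ref{thkey}
achieves this:
\begin{quote}
A short key can be encoded at random into $M$ classical bits, so that a small
constant fraction of them reveals almost nothing about it, while
$\polylog(M)$ quantum queries recover it, even after a small constant fraction
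of the bits has been changed.
\end{quote}
The recovery algorithm has the shape of the $k$-fold Forrelation circuit of
Aaronson and Ambainis~\cite{aa}. Following Tal~\cite{tal}, Bansal and
Sinha~\cite{bs} and Sherstov, Storozhenko, and Wu~\cite{ssw} proved classical
lower bounds of about $M^{1-1/k}$ for such problems. Their instances give the
quantum algorithm an advantage of only $2^{-\Theta(k)}$, which is too small in
the range $k\approx\log M$ that we need. We use different instances, on which
the algorithm succeeds with high probability, and prove privacy by a
contraction argument.

\section{Preliminaries}

\subsection{Quantum}

We use the standard notions of~\cite{nc}. Distances between states are trace
distances, which lie in $[0,1]$. Logarithms are to base 2, and circuits may
use arbitrary two-qubit gates.

An algorithm accesses an $m$-qubit memory through an address register and a
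target qubit, both part of its workspace. A {\em query\/} is a unitary
$$
\sum_{j=0}^m\ketbra{j}{j}\otimes G_j,
$$
where $G_0=I$ and $G_j$ applies a two-qubit gate $G$ to memory qubit $j$ and
the target. In a {\em read\/} query, $G$ is a CNOT controlled by the memory
qubit. On a classical memory this is the usual quantum query, as in~\cite{kw}.
In a {\em swap\/} query, $G$ exchanges the two qubits. An algorithm has
{\em classical addresses\/} if it measures the address register before each
query. It may still be adaptive and have a quantum workspace.

\subsection{Codes}

An {\em adaptive adversary\/} with budget $t$ has a private memory, initially
uncorrelated with everything else, and a set $S$ of positions, initially
empty. In each step it applies an arbitrary quantum operation with a classical
outcome to its memory and the qubits in $S$. Depending on the outcome it may
add a position to $S$, as long as $|S|\leq t$. A {\em static\/} adversary
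fixes $S$ in advance.

\begin{definition}
An isometry $E$ from $n$ qubits to $m$ qubits is
{\em $(q,\delta,\eta)$-locally decodable\/} against adaptive (static) noise
if there is a $q$-query decoder with the following property. Take any
$i\in[n]$, any joint state of the message and a reference system, and any
adaptive (static) adversary with budget $\delta m$. Apply $E$, then the
adversary, then the decoder on input $i$. The joint state of the output qubit
and the reference is within distance $\eta$ of the original joint state of
message qubit $i$ and the reference.
\end{definition}

The adversary may depend on $E$, on $i$, and on a complete description of the
message state.

\subsection{Three known tools}

The first tool is a family of good nested codes. It comes from algebraic
geometry codes, as in~\cite{alt}; Appendix~\ref{appcodes} gives the parameters.

\begin{fact}\label{factcodes}
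For every small enough $\alpha>0$ and every $b_0\geq1$, there are a length $b$
with $b_0\leq b=O_\alpha(b_0)$ and linear codes
$C_2\subset C_1\subset\F_2^b$ with
$\dim C_1-\dim C_2\geq(1-O(\alpha\log(1/\alpha)))b$. Both $C_1$ and
$C_2^\perp$ have distance greater than $2\alpha b$, and can be decoded from
$\alpha b$ errors by circuits of size $\poly(b)$.
\end{fact}

We use this in two ways. Classically, we encode a message as a random element
of the corresponding coset of $C_2$ in $C_1$. Any $2\alpha b$ bits of this
{\em coset encoding\/} are uniform, and $\alpha b$ errors can be corrected.
Quantumly, we use the CSS code of the pair~\cite{nc}. It corrects $\alpha b$
errors with $\poly(b)$ gates. Every non-identity Pauli operator of weight at
most $2\alpha b$ anticommutes with one of its stabilizers. Hence any
$2\alpha b$ qubits of a codeword are maximally mixed, and in tensor product
with all systems outside the codeword. We fix a constant $\alpha_0$ for which
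the rate is at least $1/2$.

The second tool is an uncertainty principle. Let $H$ be the $N\times N$
Hadamard transform.

\begin{fact}[Rudelson and Vershynin~\cite{rv}]\label{factrv}
For every large enough $N$ that is a power of $2$, there is a diagonal matrix
$Z$ with diagonal entries $\pm1$, such that every principal submatrix of
$U=HZH$ of order at most $N/\log^5N$ has operator norm at most $1/4$.
\end{fact}

This is the restricted isometry property of a random half of the rows of $H$.
Indeed, let $P$ keep each coordinate with probability $1/2$. The uniform
operator law of large numbers of~\cite{rv} says that the expected maximum norm
of such a submatrix of $2HPH-I$ tends to 0. We take $Z=2P-I$.

The third tool is a power of the Margulis expander on $\Z_a\times\Z_a$
(see~\cite[Section~8]{hlw}).

\begin{fact}\label{factexp}
For every $\mu\in(0,1/2)$ there is a $D=\poly(1/\mu)$, divisible by $4$, such
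that for every square $T$ there is a $D$-regular multigraph on $T$ vertices
whose normalized nontrivial eigenvalues are at most $\mu$ in absolute value.
Given a vertex and an edge at it, the other endpoint and the edge's label
there can be computed by a circuit of size $\poly(D,\log T)$.
\end{fact}

\section{Hiding a Key from Classical Queries}

\begin{theorem}\label{thkey}
There are constants $\delta_1,c_1>0$ such that the following holds for all
large enough $M$ and all integers $\lambda$ with
$\log M\leq\lambda\leq M^{c_1}$. There is a randomized encoding of keys
$K\in\bits^{\lambda^3}$ into strings $z\in\bits^M$, and a quantum circuit $F$
with $\poly(\lambda)$ gates and read queries, such that:
\begin{enumerate}
\item For every set $S$ of at most $\delta_1M$ positions, every $a\in\bits^S$,
and all keys $K,K'$,
$$
\Pr[z_S=a\mid K]\leq(1+2^{-\lambda})\Pr[z_S=a\mid K'].
$$
\item Call $z$ {\em good\/} for $K$ if, on every string within Hamming distance
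$\delta_1M$ of $z$, the circuit $F$ outputs $K$ with probability at least
$1-2^{-\lambda}$. For every $K$, the encoding of $K$ is good with probability
at least $1-2^{-\lambda}$.
\end{enumerate}
\end{theorem}

The bound in the first item is multiplicative. This is what will give security
against adaptive adversaries, as it does for exposure-resilient
functions~\cite{dss}. We prove the theorem in two stages:
\begin{enumerate}
\item We hide one bit in a table of small orthogonal matrices. The table
tolerates the reading or changing of a $1/\poly(\lambda)$ fraction of its
entries.
\item We spread the entries along an expander, which raises this fraction to
a constant.
\end{enumerate}

\subsection{A chain of random rotations}

Let $N\leq2^\lambda$ be a large power of 4, and let $U=HZH$ be as in
Fact~\ref{factrv}. Set
$$
k=4\lambda,\qquad B=\lambda^6,\qquad d=B+k,\qquad
\eps=\lambda^{-2},\qquad\gamma=\lambda^{-6}.
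$$
We work with arrays $f=(f(v))_{v\in[N]}$ of vectors $f(v)\in\R^d$. We write
$|f(v)|$ for the Euclidean length, and
$\norm{f}^2=\frac1N\sum_v|f(v)|^2$. An array of norm 1 is the quantum state
$N^{-1/2}\sum_v\ket{v}\ket{f(v)}$. The matrices $H$, $Z$, and $U$ act on the
index $v$. Let $e_1,\ldots,e_d$ be the standard basis, so that
$\R^B\subset\R^{B+1}\subset\cdots\subset\R^d$. Let $e$ be the array with
$e(v)=e_1$ for all $v$.

We need to normalize vectors in a Lipschitz way, which takes one extra
coordinate. For $j\in[k]$ and $h\in\R^{B+j-1}$, put
$$
\Phi_j(h)=\frac{h+\theta e_{B+j}}{|h+\theta e_{B+j}|},
\qquad\mbox{where }\theta=\max(0,1-|h|).
$$
The numerator is a $\sqrt2$-Lipschitz function of $h$ and has length at least
$1/\sqrt2$. On vectors of at least that length, normalization is
$\sqrt2$-Lipschitz. Also, $\Phi_j$ fixes unit vectors. Therefore
\begin{equation}\label{eqphi}
|\Phi_j(h)-\Phi_j(h')|\leq2|h-h'|
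\qquad\mbox{and}\qquad
|\Phi_j(h)-h|\leq3\,\bigl||h|-1\bigr|.
\end{equation}

To hide a sign $s\in\{\pm1\}$, choose independent Haar-random orthogonal
matrices $R_{j,v}$ on $\R^{B+j}$, for $j\in[k]$ and $v\in[N]$. Extend them to
$\R^d$ by the identity. Starting from $h_0=se$, define
\begin{equation}\label{eqchain}
g_j(v)=R_{j,v}\,\Phi_j(h_{j-1}(v)),\qquad h_j=Ug_j
\qquad(j=1,\ldots,k).
\end{equation}
Let $y$ be $g_k$ with independent Laplace noise added to each of its $Nd$
coordinates, with density proportional to $\exp(-B^2|x|)$. (This is the
standard device of differential privacy~\cite{dmns}.) Let $R_{k+1,v}$ be an
orthogonal matrix, determined by $y(v)$, that maps $y(v)/|y(v)|$ to $e_1$.

The {\em table\/} for $s$ has $(k+2)N$ entries: the matrices $R_{j,v}$ for
$j\leq k+1$, and the signs $Z_{vv}$. We write a matrix as a product of
$\binom d2$ rotations in a fixed sequence of coordinate planes, times
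$\mathrm{diag}(1,\ldots,1,\pm1)$. We store the sign and the angles, rounded so
that the stored matrix is within $\eps$ of the true one in operator norm. Each
entry is then a string of $\ell=\poly(\lambda)$ bits. Every such string, even
a corrupted one, is interpreted as some orthogonal matrix (or some sign). A
circuit with $\poly(\lambda)$ gates can apply that matrix, controlled on the
string.

\subsection{Few entries reveal almost nothing}

An unseen rotation erases all memory of its input. So information about $s$
has to travel through the entries that are seen, and in each layer $U$ moves
most of it out of them.

\begin{lemma}\label{lemhide}
For every set $X$ of at most $\gamma N$ entries and every assignment of values
to them, the probabilities of that assignment under $s=1$ and under $s=-1$
are within a factor $\exp(2^{-2\lambda})$ of each other.
\end{lemma}

\begin{proof}
For $j\in[k]$, let $S_j$ be the set of $v$ for which $R_{j,v}$ is in $X$. Let
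$R=(R_{j,v})_{j\leq k,\,v\in S_j}$ be the list of these matrices, before
rounding. The entries in $X$ are a function of $(R,y)$, so it suffices to
compare the two distributions of this pair.

Let $W=(g_j(v))_{j\leq k,\,v\notin S_j}$. Condition on $R$ and on all matrices
in the layers before $j$. Each $\Phi_j(h_{j-1}(v))$ is then a fixed unit
vector, and the $R_{j,v}$ with $v\notin S_j$ are still independent and
Haar-random. So the $g_j(v)$ with $v\notin S_j$ are independent and uniform on
the unit sphere of $\R^{B+j}$. By induction on $j$, the distribution of
$(R,W)$ does not depend on $s$.

Now fix $(R,W)$. For each $s$ this determines arrays $g_j^s$: take the values
outside $S_j$ from $W$, and compute those inside $S_j$ by~(\ref{eqchain}). The
difference $\Delta_j=g_j^{+}-g_j^{-}$ is supported on $S_j$, and
$\norm{\Delta_1}\leq2$. Let $P_j$ be the projection onto the indices in $S_j$.
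We have $|S_j\cup S_{j+1}|\leq\gamma N\leq N/\log^5N$. Hence~(\ref{eqphi}) and
Fact~\ref{factrv} give
$$
\norm{\Delta_{j+1}}\leq2\norm{P_{j+1}UP_j\Delta_j}\leq\tfrac12\norm{\Delta_j}.
$$
Thus $\norm{\Delta_k}\leq2^{2-k}$, and the absolute values of the coordinates
of $\Delta_k$ sum to at most $N\sqrt d\,2^{2-k}$. It follows that the natural
logarithms of the two conditional densities of $y$ differ everywhere by at
most
$$
B^2N\sqrt d\,2^{2-k}\leq\poly(\lambda)\,2^{-3\lambda}\leq2^{-2\lambda}.
$$
This holds for every $(R,W)$, so we may average over $(R,W)$.
\end{proof}

\subsection{Few quantum lookups recover the bit}

\begin{lemma}\label{lemread}
There is a quantum circuit with $\poly(\lambda)$ gates and lookups of entries
that has the following property. With probability at least $1-2^{-2\lambda}$
over the table for $s$, on every table that differs from it in at most
$\gamma N$ entries, the circuit outputs $s$ with probability at least $0.9$.
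\end{lemma}

\begin{proof}
By the previous proof with $X=\emptyset$, the $g_j(v)$ are independent uniform
unit vectors in dimension at least $B$. The rows of $H$ and $U$ are unit
vectors. By Lemma~\ref{lemconc} in Appendix~\ref{appconc}, each of
$(Hg_j)(v)$ and $(Ug_j)(v)$ has length within $\eps$ of 1, except with
probability $2\exp(-\lambda^2/16)$. Each coordinate of the Laplace noise is at
most $\lambda^2/B^2$ in absolute value, except with probability
$\exp(-\lambda^2)$. There are at most $2^\lambda\poly(\lambda)$ such events.
So with probability at least $1-2^{-2\lambda}$, all those lengths are within
$\eps$ of 1, and $|y(v)-g_k(v)|\leq\eps$ for all $v$. Assume this from now on.

Take a table with at most $\gamma N$ wrong entries. Let $\widetilde R_j$ be
the operator that applies the stored version of $R_{j,v}$ at each index $v$,
and let $\widetilde Z$ apply the stored signs. These operators are orthogonal.
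Each takes two lookups in superposition over $v$: fetch the entry, apply it,
and erase it. Put $\widetilde U=H\widetilde ZH$ and
$$
V=\widetilde R_{k+1}\,\widetilde R_k\,\widetilde U\,\widetilde R_{k-1}\,
\widetilde U\cdots\widetilde U\,\widetilde R_1 .
$$
We compare the action of $V$ on $h_0$ with the sequence
$$
h_0,\ g_1,\ Hg_1,\ ZHg_1,\ h_1,\ g_2,\ \ldots,\ h_{k-1},\ g_k,\ e.
$$
All vectors in these arrays have length at most 2. At an index with a correct
entry, (\ref{eqphi}) shows that $\widetilde R_j$ maps $h_{j-1}(v)$ to within
$5\eps$ of $g_j(v)$. At such an index $\widetilde Z$ is exact, and
$\widetilde R_{k+1}$ maps $g_k(v)$ to within $3\eps$ of $e_1$. At any other
index the discrepancy is at most 4. So every factor of $V$ maps its array in
the sequence to within $5\eps+4\sqrt\gamma$ of the next one. The factors are
orthogonal, so these errors at most add up:
$$
\norm{Ve-se}=\norm{Vh_0-e}=O(k(\eps+\sqrt\gamma))=O(1/\lambda).
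$$
Now prepare a control qubit $\ket{+}$ and the state $e$, apply $V$ controlled
on that qubit, and measure it in the basis $\ket{\pm}$. The outcome is $s$
with probability $(1+s\langle e,Ve\rangle)/2\geq0.9$.
\end{proof}

\subsection{From a small fraction to a constant fraction}

The last stage is the expander technique of Alon, Edmonds, and
Luby~\cite{ael}, applied to secret shares.

\begin{proof}[Proof of Theorem~\ref{thkey}]
Make an independent table for each bit of $K$. Pad with dummy entries to a
total of $T=T_0N$ entries, where $T_0=\poly(\lambda)$ is a power of 4. Take
the graph of Fact~\ref{factexp} on $T$ vertices, with $8\mu^2T_0=\gamma$. Its
degree is $D=\poly(\lambda)$, and we may assume $2^\ell>D$. Each vertex has
one entry and one {\em bin}.

Share each entry by Shamir's scheme~\cite{shamir}: pick a random polynomial
over $\F_{2^\ell}$ of degree at most $D/4$ whose constant term is the entry,
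and evaluate it at $D$ fixed nonzero points. Any $D/4$ of the shares are
uniform, and $D/4$ wrong shares can be corrected efficiently. Send one share
along each edge to the bin at its other end. Encode the $D\ell$ bits in each
bin by an independent coset encoding with parameter $\alpha_0$ and length
$b'=O(D\ell)$.

The result has $M'=NT_0b'$ bits, where $T_0b'=\poly(\lambda)$ does not depend
on $N$. Let $N$ be the largest power of 4 for which $M'\leq M$, and pad with
zeros to obtain $z$. Then $M'>M/4$ and $N\leq2^\lambda$. If $c_1$ is small
enough, then also $N\geq\sqrt M$, so $N$ is large. Set $\delta_1=\alpha_0/32$.

Fix a set $S$ of at most $\delta_1M$ positions. Call a bin {\em heavy\/} if
more than $\alpha_0b'$ of its positions are in $S$. The heavy bins form a
fraction $p\leq1/8$ of all bins. Call an entry {\em exposed\/} if more than
$D/4$ of its shares are in heavy bins. For a uniformly random entry, the
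fraction of its shares in heavy bins has mean $p$ and variance at most
$\mu^2p$. By Chebyshev's inequality, at most $8\mu^2T=\gamma N$ entries are
exposed. Which entries these are depends only on $S$.

For the first item, note that the bits of $z_S$ in bins that are not heavy are
uniform, and independent of all shares and all other bins. The shares that an
unexposed entry sends to heavy bins are uniform as well, whatever the tables.
So $z_S$ can be sampled from the exposed entries alone, by a procedure that
does not depend on $K$. Applying Lemma~\ref{lemhide} to each of the
independent tables bounds the ratio of probabilities by
$\exp(\lambda^32^{-2\lambda})\leq1+2^{-\lambda}$.

For the second item, let $S$ be the set of corrupted positions. To look up an
entry, read its $D$ neighboring bins, decode them, and decode the resulting
shares. This is a deterministic procedure with $\poly(\lambda)$ gates and
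queries, so it can be run reversibly in superposition. Its answer is right for
every unexposed entry. Hence it gives access to tables with at most $\gamma N$
wrong entries. With probability at least
$1-\lambda^32^{-2\lambda}\geq1-2^{-\lambda}$, all the tables satisfy the
conclusion of Lemma~\ref{lemread}; this event does not depend on $S$. The
circuit $F$ runs the circuit of that lemma $O(\lambda)$ times for each bit of
the key and takes majorities.
\end{proof}

\section{Locally Decodable Codes for Quantum Information}

\subsection{Two queries against static noise}

We first analyze the example from the introduction, in isometric form.

\begin{theorem}\label{thstatic}
If $n$ is a power of $2$ and $\delta<1/8$, then there is a code of length
$m=2n$ that is $(2,\delta,8\delta)$-locally decodable against static noise.
\end{theorem}

\begin{proof}
Let $\Had(s)_j=s\cdot j\bmod2$, and let $P_s$ move qubit $i$ to position
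$i\oplus s$. Encode
$$
\ket{\psi}\mapsto\frac1{\sqrt n}\sum_s\ket{\Had(s)}\otimes P_s\ket{\psi}.
$$
Let $S_1$ and $S_2$ be the corrupted positions in the two halves. The decoder
makes a read query to the first half and a swap query to the second. We may
therefore assume that the first half is measured in the computational basis:
outside $S_1$ before the adversary acts, and inside $S_1$ afterwards. Since
$|S_1|<n/2$, the first of these measurements determines a uniformly random $s$.

The Bernstein--Vazirani algorithm returns $s$ with probability at least
$(1-2|S_1|/n)^2$. The decoder then swaps out position $i\oplus s$, which is in
$S_2$ with probability $|S_2|/n$. The total error is at most
$(4|S_1|+|S_2|)/n\leq8\delta$.
\end{proof}

\subsection{Polylogarithmically many queries against adaptive noise}

\begin{theorem}\label{thmain}
There is a constant $c>0$ such that the following holds for every small enough
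$\delta>0$, every $n$ that is large enough in terms of $\delta$, and every
integer $\lambda$ with $\log n\leq\lambda\leq n^c$. There is a code $E$ from
$n$ qubits to $m=(1+O(\delta\log(1/\delta)))n$ qubits such that:
\begin{enumerate}
\item $E$ is $(\poly(\lambda),\delta,2^{-\lambda})$-locally decodable against
adaptive noise, by a decoder with $\poly(\lambda)$ gates.
\item Any algorithm with $r\geq1$ queries to an $n$-qubit memory can be run on
the codeword, by replacing each query with a circuit of $\poly(\lambda)$ gates
and queries. An adaptive adversary with total budget $\delta m$ may act before
and between these circuits. The final state of the algorithm's workspace and
any reference system is within distance $r2^{-\lambda}$ of the noiseless one.
\end{enumerate}
\end{theorem}

\begin{proof}
The first item is the special case of the second in which the algorithm makes
one swap query. So we prove the second.

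\medskip\noindent{\bf The encoding.}
Take the CSS code of Fact~\ref{factcodes} with $\alpha=4\delta$ and length
$b$, where $6\lambda/\delta\leq b=O_\delta(\lambda)$. Cut the message into $L$
pieces, padding the last one, and encode each piece as a {\em block\/} of this
code. Call this map $\Enc$. Arrange the blocks as the columns of a $b\times L$
array, which has $m_1=bL=(1+O(\delta\log(1/\delta)))n$ qubits. A key is a
vector $K\in\Z_L^b$. Let $P_K$ rotate row $j$ of the array by $K_j$ places,
for every $j\in[b]$.

Let $t=\lfloor2\delta m_1\rfloor$. Apply Theorem~\ref{thkey} with
$M=\lceil t/\delta_1\rceil$ and with $\lambda'=2\lambda+4$ in place of
$\lambda$. Its hypotheses hold if $c$ is small enough, and our keys have only
$O_\delta(\lambda^2)$ bits. Let $p(K,z)$ be the joint distribution of a
uniform key and its encoding. Finally, let $E_0$ be a CSS encoding with
parameter $\alpha_0$ and length $\Theta(M)$. We take it long enough to hold
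$(K,z)$, and long enough that any $t$ of its qubits are maximally mixed.
Define the isometry
$$
E\ket{\psi}=\sum_{K,z}\sqrt{p(K,z)}\;
\ket{z}\otimes P_K\Enc\ket{\psi}\otimes E_0\ket{K,z}.
$$
We call its three factors the {\em key part}, the {\em data part}, and the
{\em purifying part}. The length is $m=(1+O(\delta))m_1$. For small $\delta$
this is at most $2m_1$, so the adversary takes at most $t$ positions.

\medskip\noindent{\bf Simulating a query.}
Let $Q$ be a query to the message, with gate $G$. First suppose that $K$ is
known. Controlled on the address $i$, swap out the $b$ qubits of the block
that contains $i$. Compute the syndrome, compute the Pauli error from it, and
undo that error. Unencode, apply $G$, and encode again. Then {\em reapply\/}
the error, uncompute the error and the syndrome, and swap the block back in.
This circuit $Q_K$ has size $\poly(\lambda)$. Let $A$ be a Pauli operator on
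the data part that acts on at most $\alpha b$ qubits of every block, with the
blocks placed according to $K$. For every state $\ket{\psi}$ of message,
workspace, and reference, we have
\begin{equation}\label{eqcommute}
Q_K\,A\,P_K\Enc\ket{\psi}=A\,P_K\Enc\,Q\ket{\psi}.
\end{equation}
The actual simulation runs a unitary version of $F$ on the key part, using
fresh ancillas. It applies $Q_{K'}$ controlled on the output $K'$, and then
runs $F^{-1}$. We analyze this in four steps.

\medskip\noindent{\bf Step 1: the key is effectively random.}
We may assume that each outcome of the adversary corresponds to a single Kraus
operator. A {\em transcript\/} $\tau$ is the sequence of all its outcomes. It
determines the final set $S_\tau$. The final state is a sum over transcripts.
In the term for $\tau$, the only qubits of the purifying part that anybody
touches are the at most $t$ qubits in $S_\tau$. These start out maximally
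mixed and in tensor product with everything outside that part. So the output
is unchanged if we replace the whole purifying part by a maximally mixed
state. After this replacement, $(K,z)$ is a classical random variable with
distribution $p$.

\medskip\noindent{\bf Step 2: the key is found.}
Fix $K$ and a $z$ that is good for it. For this step, view the adversary as a
unitary process that records its outcomes. Read queries do not change the
value of the key part in the computational basis. So at all times that part is
supported on strings within distance $t\leq\delta_1M$ of $z$. On such states,
the component in which $F$ outputs something other than $K$ has norm at most
$2^{-\lambda'/2}$. Since $Q_K$ commutes with $F$, the actual simulation
differs from $Q_K$ on such states by at most $2^{1-\lambda'/2}$ in norm.
Hence we can replace all $r$ simulations by the corresponding circuits $Q_K$.
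Including the chance that $z$ is not good, this changes the final state by at
most $r2^{1-\lambda'/2}+2^{-\lambda'}$.

\medskip\noindent{\bf Step 3: safe transcripts give the right output.}
Call $\tau$ {\em safe\/} for $K$ if $S_\tau$ contains at most $\alpha b$
qubits of every block, with the blocks placed according to $K$. Consider also
a dummy experiment with no algorithm, in which the key part is an encoding of
$K$ and all other qubits are maximally mixed. Let $p_K(\tau)$ be the
probability of $\tau$ in this experiment.

Let $\tau$ be safe for $K$. On the data part, any product of its Kraus
operators is a linear combination of Pauli operators supported in $S_\tau$. So
by~(\ref{eqcommute}), we can move all steps of the algorithm before the
encoding. That is, the term for $\tau$ is obtained by running the noiseless
algorithm, encoding its final memory, and then applying the Kraus operators of
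$\tau$. The data qubits in $S_\tau$ are then maximally mixed and in tensor
product with the workspace and the reference. Given $K$, the contribution of
$\tau$ to the output is therefore exactly $p_K(\tau)$ times the noiseless
output. So the remaining error is at most
$$
\beta=\mathbb{E}_K\sum_{\tau\ \mathrm{not\ safe\ for}\ K}p_K(\tau).
$$

\medskip\noindent{\bf Step 4: almost all transcripts are safe.}
The probability $p_K(\tau)$ is a linear combination of the numbers
$\Pr[z_S=a\mid K]$, where $S$ is the part of $S_\tau$ in the key part. The
coefficients are nonnegative and do not depend on $K$. Fix any key $K_0$. By
Theorem~\ref{thkey} we have $p_K(\tau)\leq2p_{K_0}(\tau)$, and so
$$
\beta\leq2\sum_\tau p_{K_0}(\tau)\Pr_K[\tau\mbox{ is not safe for }K].
$$
Now fix $\tau$ and a block. For uniform $K$, the block has one uniformly
random position in each row, independently. The number of these positions in
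$S_\tau$ is a sum of independent indicator variables, with mean at most
$t/L\leq2\delta b$. By the Chernoff bound it exceeds $\alpha b=4\delta b$ with
probability at most $\exp(-2\delta b/3)\leq\exp(-4\lambda)$. There are
$L\leq2^\lambda$ blocks, so the total error is at most
$$
r2^{1-\lambda'/2}+2^{-\lambda'}+2^{\lambda+1}\exp(-4\lambda)
\leq r2^{-\lambda}.\qedhere
$$
\end{proof}

\noindent{\bf Remarks:}

{\bf (1)} Taking $\lambda=O(\log n)$ gives the result stated in the
introduction. Making $n$ swap queries recovers the whole message with error
$n2^{-\lambda}$. So for $\lambda\geq2\log n$, the map $E$ is also an
approximate quantum code in the usual sense.

{\bf (2)} For a classical message we can drop the purifying part, use coset
encodings for the blocks, and decode with read queries only. The same analysis
gives a randomized classical code with the same parameters, against an
adversary who adaptively reads and rewrites $\delta m$ bits. This is not a
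locally quantum-decodable code in the sense of~\cite{kw}, because there the
errors may depend on the entire codeword.

\section{Lower Bounds}\label{seclower}

The following theorem is the familiar cloning argument, stated for our model.
It shows that the decoder needs superposed addresses, and that the adversary
cannot be allowed to have them.

\begin{theorem}\label{thclone}
Let $\eta<1/4$. If a code of length $m$ is $(q,\delta,\eta)$-locally decodable
against adaptive noise by a decoder with classical addresses, then
$q>\delta m$. The same holds for every decoder, if the adversary is allowed to
make $\delta m$ queries in superposition.
\end{theorem}

\begin{proof}
Suppose that $q\leq\delta m$. Let message qubit $i$ form an EPR pair with a
reference qubit. In both cases the adversary can run the decoder and keep the
output. The real decoder runs afterwards. Each of the two outputs passes the
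test of being an EPR pair with the reference with probability at least
$1-\eta$. The two tests are projectors whose product has norm $1/2$, so their
sum has norm at most $3/2$. Hence $2(1-\eta)\leq3/2$, a contradiction.
\end{proof}

Next we use the polynomial method~\cite{bbcmw} to show that the number of
queries in Theorem~\ref{thmain} is optimal up to a polynomial.

\begin{theorem}\label{thlog}
Let $\eta\leq1/2$. If a code of length $m$ is $(q,\delta,\eta)$-locally
decodable against static noise, then
$$
1-2\eta\leq\bigl(2\sqrt\eta+\exp(-\delta m/6)\bigr)(8/\delta)^{2q}.
$$
In particular, for constant $\delta$ and large $\lambda\leq m$, error
$2^{-\lambda}$ requires $q=\Omega(\lambda)$.
\end{theorem}

\begin{proof}
Let $\ket{\phi_0}$ and $\ket{\phi_1}$ encode the messages with $\ket0$ and
$\ket1$ in position $i$ and zeros elsewhere. Fix a set $S$ of at most
$\delta m$ positions, and let $\Delta$ be the distance between the two reduced
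states on $S$. We first show that $\Delta\leq2\sqrt\eta$. Let the adversary
apply an optimal projective measurement $\{\Pi_0,\Pi_1\}$ for distinguishing
these reduced states. After it, the codewords
$(\ket{\phi_0}\pm\ket{\phi_1})/\sqrt2$ are at distance at most
$$
\sum_a\norm{\Pi_a\ket{\phi_0}}\cdot\norm{\Pi_a\ket{\phi_1}}
\leq\sqrt{1-\Delta^2}.
$$
The decoder turns them into states at distance at least $1-2\eta$. Hence
$\Delta^2\leq4\eta$.

Now keep each qubit with probability $p$, and otherwise replace it by a
maximally mixed qubit. Run the decoder and measure its output. Let $f(p)$ be
the probability of outcome 1 on $\ket{\phi_1}$, minus that on $\ket{\phi_0}$.
Each query is a sum of terms that act on at most one memory qubit. So the
operator on the memory that describes outcome 1 is a combination of Pauli
operators of weight at most $2q$. The noise multiplies a Pauli operator of
weight $w$ by $p^w$, so $f$ is a polynomial of degree at most $2q$.

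We have $f(1)\geq1-2\eta$. For $p\in[0,\delta/2]$, more than $\delta m$ qubits
are kept with probability at most $\exp(-\delta m/6)$, and so
$|f(p)|\leq2\sqrt\eta+\exp(-\delta m/6)$. By the extremal property of
Chebyshev polynomials, $|f(1)|$ is at most $(8/\delta)^{2q}$ times the maximum
of $|f|$ on $[0,\delta/2]$.
\end{proof}

We have not tried to optimize the exponent in Theorem~\ref{thmain}. It remains
open whether $O(\log n)$ queries suffice against adaptive noise, and how many
are needed when a constant error is allowed.

\begin{thebibliography}{99}
\small

\bibitem{aa} S.~Aaronson and A.~Ambainis. Forrelation: A problem that optimally
separates quantum from classical computing. In {\em STOC}, 2015.

\bibitem{ael} N.~Alon, J.~Edmonds, and M.~Luby. Linear time erasure codes with
nearly optimal recovery. In {\em FOCS}, 1995.

\bibitem{alt} A.~Ashikhmin, S.~Litsyn, and M.~Tsfasman. Asymptotically good
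quantum codes. {\em Physical Review A}, 63:032311, 2001.

\bibitem{bpp} M.~Ball, V.~Podolskii, and M.~Prior. Quasipolynomial-size private
simultaneous messages, improved PIR and LDC. arXiv:2612.15483, 2026.

\bibitem{bs} N.~Bansal and M.~Sinha. $k$-Forrelation optimally separates
quantum and classical query complexity. In {\em STOC}, 2021.

\bibitem{bbcmw} R.~Beals, H.~Buhrman, R.~Cleve, M.~Mosca, and R.~de Wolf.
Quantum lower bounds by polynomials. {\em Journal of the ACM}, 48(4), 2001.

\bibitem{bgg} T.~Bergamaschi, L.~Golowich, and S.~Gunn. Approaching the quantum
Singleton bound with approximate error correction. arXiv:2212.09935, 2022.

\bibitem{bv} E.~Bernstein and U.~Vazirani. Quantum complexity theory.
{\em SIAM Journal on Computing}, 26(5), 1997.

\bibitem{bkz} J.~Blocki, S.~Kulkarni, and S.~Zhou. On locally decodable codes
in resource bounded channels. In {\em ITC}, 2020.

\bibitem{bw} J.~Bri\"et and R.~de Wolf. Locally decodable quantum codes. In
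{\em STACS}, 2009. arXiv:0806.2101.

\bibitem{cgs} C.~Cr\'epeau, D.~Gottesman, and A.~Smith. Approximate quantum
error-correcting codes and secret sharing schemes. In {\em Eurocrypt}, 2005.

\bibitem{dfns} I.~Damg{\aa}rd, J.~Funder, J.~B.~Nielsen, and L.~Salvail.
Superposition attacks on cryptographic protocols. In {\em ICITS}, 2013.

\bibitem{dss} Y.~Dodis, A.~Sahai, and A.~Smith. On perfect and adaptive
security in exposure-resilient cryptography. In {\em Eurocrypt}, 2001.

\bibitem{dmns} C.~Dwork, F.~McSherry, K.~Nissim, and A.~Smith. Calibrating
noise to sensitivity in private data analysis. In {\em TCC}, 2006.

\bibitem{gs} A.~Garcia and H.~Stichtenoth. On the asymptotic behaviour of some
towers of function fields over finite fields. {\em Journal of Number Theory},
61(2), 1996.

\bibitem{gg} L.~Golowich and V.~Guruswami. Quantum locally recoverable codes.
arXiv:2311.08653, 2023.

\bibitem{hlw} S.~Hoory, N.~Linial, and A.~Wigderson. Expander graphs and their
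applications. {\em Bulletin of the AMS}, 43(4), 2006.

\bibitem{kt} J.~Katz and L.~Trevisan. On the efficiency of local decoding
procedures for error-correcting codes. In {\em STOC}, 2000.

\bibitem{kw} I.~Kerenidis and R.~de Wolf. Exponential lower bound for 2-query
locally decodable codes via a quantum argument. {\em Journal of Computer and
System Sciences}, 69(3), 2004. quant-ph/0208062.

\bibitem{kmrs} S.~Kopparty, O.~Meir, N.~Ron-Zewi, and S.~Saraf. High-rate
locally correctable and locally testable codes with sub-polynomial query
complexity. {\em Journal of the ACM}, 64(2), 2017.

\bibitem{lipton} R.~Lipton. A new approach to information theory. In
{\em STACS}, 1994.

\bibitem{nc} M.~Nielsen and I.~Chuang. {\em Quantum Computation and Quantum
Information}. Cambridge University Press, 2000.

\bibitem{ops} R.~Ostrovsky, O.~Pandey, and A.~Sahai. Private locally decodable
codes. In {\em ICALP}, 2007.

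\bibitem{rv} M.~Rudelson and R.~Vershynin. On sparse reconstruction from
Fourier and Gaussian measurements. {\em Communications on Pure and Applied
Mathematics}, 61(8), 2008.

\bibitem{shamir} A.~Shamir. How to share a secret. {\em Communications of the
ACM}, 22(11), 1979.

\bibitem{ssw} A.~Sherstov, A.~Storozhenko, and P.~Wu. An optimal separation of
randomized and quantum query complexity. In {\em STOC}, 2021. arXiv:2008.10223.

\bibitem{stich} H.~Stichtenoth. {\em Algebraic Function Fields and Codes}.
Springer, second edition, 2009.

\bibitem{tal} A.~Tal. Towards optimal separations between quantum and
randomized query complexities. In {\em FOCS}, 2020.

\end{thebibliography}

\appendix

\section{Sums of Random Unit Vectors}\label{appconc}

\begin{lemma}\label{lemconc}
Let $x_1,\ldots,x_N$ be independent uniform unit vectors in a real space of
dimension at least $B$, and let $a_1,\ldots,a_N$ be reals with
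$\sum_va_v^2=1$. For $0<\eps\leq1$, the length of $\sum_va_vx_v$ is within
$\eps$ of $1$, except with probability at most $2\exp(-\eps^2B/16)$.
\end{lemma}

\begin{proof}
Let $w_v=\sum_{u\leq v}a_ux_u$ and $Y_v=|w_v|^2-\sum_{u\leq v}a_u^2$. Then
$Y_v$ is a martingale with increments $2a_v\langle w_{v-1},x_v\rangle$. Stop
it when $|Y_v|$ first reaches $\eps$ or more, and let $Y$ be its final value.
Before it stops we have $|w_{v-1}|^2\leq2$.

The even moments of a coordinate of $x_v$ are at most those of a Gaussian with
variance $1/B$, and the odd moments vanish. Hence
$\mathbb{E}\exp(\langle w,x_v\rangle)\leq\exp(|w|^2/2B)$ for every $w$.
Applying this to each increment gives
$\mathbb{E}\exp(\theta Y)\leq\exp(4\theta^2/B)$ for all real $\theta$. Taking
$\theta=\pm\eps B/8$ yields $\Pr[|Y|\geq\eps]\leq2\exp(-\eps^2B/16)$. If
$|Y|<\eps$, then the martingale was never stopped, and
$\bigl||w_N|-1\bigr|\leq\bigl||w_N|^2-1\bigr|<\eps$.
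\end{proof}

\section{Parameters of the Inner Codes}\label{appcodes}

Here we derive Fact~\ref{factcodes} from standard results on algebraic
geometry codes, for which we refer to~\cite{stich}. Let $w$ be the largest
power of 2 with $2w\log w\leq1/\alpha$. For each $j\geq1$, the
Garcia--Stichtenoth tower~\cite{gs} gives a curve over $\F_{w^2}$ of genus at
most $g=w^j$, with more than $n_0=(w-1)g$ rational points. Fix one of these
points, and evaluate functions at $n_0$ others. Let $C_1'$ and $C_2'$ be the
codes obtained from functions whose only pole is at the fixed point, of order
at most $n_0-4g$ and $6g$, respectively.

For small $\alpha$ we have $C_2'\subset C_1'$. By the Riemann--Roch theorem
their dimensions differ by $n_0-10g$. Both $C_1'$ and the dual of $C_2'$ have
designed distance at least $4g$. So the basic decoding algorithm, which is
linear algebra with precomputed matrices, corrects $g$ errors in each.

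Let $C_1$ and $C_2$ be the binary expansions of these codes in a basis of
$\F_{w^2}$ over $\F_2$. Then $C_2^\perp$ is the expansion of the dual of
$C_2'$ in the dual basis. The length is $b=2n_0\log w$, so $\alpha b\leq g$.
The rate is $1-10/(w-1)=1-O(\alpha\log(1/\alpha))$. Consecutive values of $j$
give lengths that differ by a factor $w=O_\alpha(1)$.

\end{document}
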